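\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dv}{div}

\title{Optimal dependence on the spectral gap of the Langevin algorithm\\
with exact and noisy gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the number of iterations of stochastic gradient Langevin dynamics depends on the spectral gap $\lambda$ of a smooth non-convex target. With mini-batches of size $b$ and the best constant step size, reaching total variation error $\eps$ takes
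\[
\lambda^{-1}\eps^{-1}+\lambda^{-5/4}\eps^{-1/2}+b^{-1}\lambda^{-3/2}\eps^{-1}
\]
iterations in the worst case, up to logarithms and a polynomial in the dimension and the smoothness constants. With exact gradients the exponent of $1/\lambda$ is thus $5/4$, where the known bounds give $2$ or $3/2$. With a fixed batch size it is $3/2$. The lower bound holds from a warm start, for a single dissipative potential that defeats all step sizes and batch sizes.
\end{abstract}

\section{Introduction}

We study the problem of drawing a sample from a Gibbs measure
\begin{equation}\tag{$*$}\label{pb}
\pi(dx)\propto e^{-U(x)}\,dx,\qquad U=\frac1n\sum_{i=1}^nU_i,\qquad x\in\R^d,
\end{equation}
where the $U_i$ are smooth and need not be convex. This covers Bayesian inference and, at low temperature, global minimization of an empirical risk. A standard approach is to discretize the Langevin diffusion with a step $h$ and to estimate $\nabla U$ from a mini-batch. This is stochastic gradient Langevin dynamics (SGLD, \cite{WT}). With exact gradients it is the unadjusted Langevin algorithm (ULA).

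The diffusion relaxes in time $1/\lambda$, where $\lambda$ is the spectral gap of $\pi$. In non-convex problems $1/\lambda$ is typically exponential in the dimension or the inverse temperature, while the other parameters are polynomial. The power of $1/\lambda$ in the iteration count is then the constant in the exponent of the running time. All known bounds have a power larger than one, because they shrink the step with $\lambda$ to control the bias. We ask whether this is necessary, and what the correct power is.

\subsection{Previous works: bias expansions and lower bounds}

For a fixed potential, the bias of the Euler scheme has an expansion in powers of $h$ \cite{TT}. For ULA the first term is explicit and can be removed by a change of variables \cite{LM,Vil}. Mini-batching adds a term of order $h/b$ \cite{VZT,PW}, which can be cancelled by modifying the algorithm \cite{YWLK}. These results concern the order in $h$. They do not determine how the successive coefficients grow when $\lambda$ tends to zero.

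The lower bounds we know of concern other parameters. They give the dependence on the size of the data set \cite{BDM,PSZ}, or on the dimension and the noise variance for well-conditioned log-concave targets \cite{CBL}. We know of none that exceeds the relaxation time $1/\lambda$ by a power of $1/\lambda$.

\subsection{The Langevin algorithm with exact gradients}

When $\nabla U$ is Lipschitz, the bound of Vempala and Wibisono \cite{VW} is quadratic in the log-Sobolev constant, which is at least of order $1/\lambda$. Chewi, Erdogdu, Li, Shen and Zhang \cite{CELSZ} obtained $\lambda^{-2}$ from the spectral gap alone. With a Lipschitz Hessian, Mou, Flammarion, Wainwright and Bartlett \cite{MFWB} lowered the power of the log-Sobolev constant to $3/2$. To our knowledge this is the best power known for ULA, whatever the smoothness.

\subsection{The Langevin algorithm with noisy gradients}

Raginsky, Rakhlin and Telgarsky \cite{RRT} proved a bound polynomial in $1/\lambda$ for smooth dissipative losses, with a large exponent. Zou, Xu and Gu \cite{ZXG} obtained the inverse fourth power of the Cheeger constant, which corresponds to $\lambda^{-2}$. Finer uses of the unbiasedness of the gradient appear in \cite{DNR,LW}. In particular Li and Wang \cite{LW} bound the relative entropy by $O(h^2)$ uniformly in time, which points to the exponent $3/2$. A recent comparison of such guarantees is given in \cite{NRRV}.

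The same issue arises for the Metropolis algorithm with mini-batch evaluations. There, Bouttier and Gavra \cite{BG} extend the $L^2$ argument of Holley and Stroock \cite{HS} to the perturbed chain, provided the perturbation is small compared with the gap.

\subsection{Main contributions}

\paragraph{Rate of convergence.} For potentials with nine derivatives, Theorem \ref{thm:upper} bounds the bias in total variation by
\begin{equation}\label{informal}
h+\frac{h/b+h^2}{\sqrt\lambda},
\end{equation}
up to logarithms and a polynomial in the dimension and the smoothness constants. So a small gap does not amplify the first-order discretization error. It amplifies only the mini-batch error and the second-order discretization error.

\paragraph{Computational cost.} It follows that ULA can run with $h\approx\lambda^{1/4}$ and needs about $\lambda^{-5/4}$ iterations. SGLD with a fixed batch size needs about $\lambda^{-3/2}$ (Corollary \ref{cor}).

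\paragraph{Optimality.} Each term of \eqref{informal} is needed. Theorem \ref{thm:lower} gives a lower bound on the iteration count that matches the upper bound jointly in $\lambda$, $\eps$ and $b$, up to logarithms. The example is a bounded perturbation of a quadratic, and its dimension, smoothness and dissipativity constants are polylogarithmic. It therefore lies in the class considered in \cite{RRT,ZXG}.

\paragraph{Scope.} We assume more derivatives than the works above, and we do not optimize the polynomial in the dimension. The lower bound concerns the last iterate of this algorithm with a constant step and batch size. It is not an oracle lower bound, and it does not cover step schedules or Metropolis corrections.

\subsection{Bounded losses with weight decay}

A leading example is $U_i(x)=|x|^2/2+\beta f_i(x)$, where the losses $f_i$ take values in $[0,1]$ and have bounded derivatives. Then $\lambda\ge e^{-\beta}$ by \cite{HS}. Up to polynomial factors, earlier bounds give $e^{2\beta}$ or $e^{3\beta/2}$ iterations for ULA. Corollary \ref{cor} gives $e^{5\beta/4}$.

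\subsection{Outline of the paper}

Section \ref{sec:statement} states the results. Section \ref{sec:flux} expands the flux created by one iteration. Section \ref{sec:gronwall} turns a bound on this flux into a bound in total variation. Section \ref{sec:upper} deduces the upper bound, and Section \ref{sec:lower} proves the lower bound. Two auxiliary estimates are proved in the appendices.

\section{The Langevin algorithm: statement and convergence results}\label{sec:statement}

\subsection{The algorithm}

Given a step $h>0$, a batch size $b\ge1$ and $X_0\sim\mu$, the iterates are
\begin{equation}\label{algo}
X_{t+1}=X_t-h\,g_t(X_t)+\sqrt{2h}\,\xi_t,\qquad g_t=\frac1b\sum_{j=1}^b\nabla U_{I_{t,j}} .
\end{equation}
The $\xi_t$ are standard Gaussian vectors, the $I_{t,j}$ are uniform on $\{1,\dots,n\}$, and all are independent. The value $b=\infty$ stands for $g_t=\nabla U$. We write $P$ for the transition kernel, so that $X_T$ has law $\mu P^T$.

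\subsection{General setting and notations}

For $K\ge2$ we consider the following assumption.
\begin{itemize}
\item[$(A_K)$] We have $d\le K$ and $\int e^{-U}<\infty$. Each $U_i$ is $C^9$, its partial derivatives of orders $2$ to $9$ are bounded by $K$, and $|\nabla U_i|\le K(1+|\nabla U|)$.
\end{itemize}
The last inequality holds for a suitable $K$ if the gradient noise is bounded, or if $U$ is dissipative.

The spectral gap $\gap(\nu)$ of a probability measure $\nu$ is the largest $\lambda$ such that $\lambda\Var_\nu(\varphi)\le\int|\nabla\varphi|^2d\nu$ for all $\varphi\in C^1_b$. Here $C^1_b$ is the set of bounded $C^1$ functions with bounded gradient. We use three standard facts, for which see \cite{BGL}.
\begin{itemize}
\item[(G1)] If $\nu'\propto e^{-v}\nu$, then $\gap(\nu')\ge e^{-(\sup v-\inf v)}\gap(\nu)$ \cite{HS}.
\item[(G2)] The gap of a product measure is the smallest gap of its factors.
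\item[(G3)] The standard Gaussian measure conditioned on an open convex set has gap at least $1$.
\end{itemize}
We identify measures with their densities. The letters $c,C$ denote positive absolute constants that may change from line to line. We fix a smooth even function $\chi:\R\to[0,1]$, non-increasing on $\R_+$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

\subsection{Tool for the analysis: the flux}

We compare the chain with an explicit measure $\nu$ that is almost invariant. A vector field $F$ is a \emph{flux} for $\nu$ if
\begin{equation}\label{flux}
\int(P\psi-\psi)\,d\nu=-h\int F\cdot\nabla\psi\,d\nu\qquad\text{for all }\psi\in C^1_b .
\end{equation}
Its expansion involves the following quantities. Let $\Sigma(x)$ be the covariance matrix of $\nabla U_I(x)$ for a uniform index $I$. For a smooth function $w$, set
\begin{gather}
V=\tfrac12\Delta U-\tfrac14|\nabla U|^2,\qquad S=\dv\Sigma-\Sigma\nabla U,\nonumber\\
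Q[U,w]=\tfrac12\bigl(\nabla^2w\,\nabla U-\nabla\Delta w-\nabla^2U\,\nabla w\bigr)+\tfrac13\,e^{U}\dv^2\bigl(e^{-U}\nabla^3U\bigr).\label{defQ}
\end{gather}
Here $\dv^r$ is the divergence in $r$ indices of a symmetric tensor. We abbreviate $Q[U]=Q[U,V]$, a polynomial in the derivatives of $U$ of orders $1$ to $5$. The function $V$ is the classical first-order correction of ULA \cite{LM,Vil}.

\subsection{Convergence results}

\begin{theorem}\label{thm:upper}
Assume $(A_K)$, $\gap(\pi)\ge\lambda$ with $\lambda\in(0,1]$, and $\|d\mu/d\pi\|_{L^2(\pi)}\le e^K$. Let $h\in(0,1]$, $1\le b\le\infty$, $T\ge1$ and $\ell=K+\log\frac{T}{\lambda h}$. Then
\[
\TV(\mu P^T,\pi)\le\ell^{C}\left(h+\frac{h/b+h^2}{\sqrt\lambda}\right)+Ce^{K-c\lambda hT}.
\]
\end{theorem}

For $\eps\in(0,1)$ define
\[
h_\star=\min\bigl\{\eps,\ \eps^{1/2}\lambda^{1/4},\ b\,\eps\lambda^{1/2}\bigr\},\qquad
T_\star=\frac1{\lambda h_\star}=\max\left\{\frac1{\lambda\eps},\ \frac1{\lambda^{5/4}\eps^{1/2}},\ \frac1{b\,\lambda^{3/2}\eps}\right\}.
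\]

\begin{coro}\label{cor}
Under the same assumptions, let $\Lambda=(K+\log\frac1{\lambda\eps})^{C}$ with $C$ large enough. Take $h=h_\star/\Lambda$ and $T=\lceil\Lambda^2T_\star\rceil$. Then $\TV(\mu P^T,\pi)\le\eps$.
\end{coro}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\lambda,\eps\in(0,c_0]$ and $\ell=\log\frac1{\lambda\eps}$. There exist an instance of \eqref{pb} satisfying $(A_K)$ with $K=\ell^C$ and $\gap(\pi)\ge\lambda$, and an initial law $\mu\le2\pi$, such that for all $h>0$, all $1\le b\le\infty$ and all $T$,
\[
\TV(\mu P^T,\pi)\le\eps\quad\Longrightarrow\quad T\ge c\,\ell^{-4}\,T_\star .
\]
In this instance $U_i(x)=\frac12x^\top Ax+f_i(x)$, where $I\preceq A\preceq KI$ and $|f_i|,|\nabla f_i|\le K$.
\end{theorem}

\begin{rem}
The instance has $n=2$, and duplicating its terms gives any even $n$. For every finite $b$ the number $bT$ of gradient evaluations is at least $c\ell^{-4}\lambda^{-3/2}\eps^{-1}$. In the worst case, larger batches thus reduce the number of iterations but not the total work. At constant accuracy they stop helping at $b\approx\lambda^{-1/4}$.
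\end{rem}

\paragraph{Sketch of the proof.} A flux of size $a$ moves the law of the chain by at most about $a/\sqrt\lambda$ (Proposition \ref{prop:gronwall}). The measure $\nu\propto e^{-hV}\pi$ is within $O(h)$ of $\pi$ and has a flux of size $h/b+h^2$ (Lemma \ref{lem:flux}). This gives Theorem \ref{thm:upper}. No further local correction is possible, because the remaining flux has a nonzero integral across an asymmetric bump. To prove Theorem \ref{thm:lower} we place about $\lambda^{-1/2}$ such bumps along a corridor, so that their effects add up. The corridor is folded through the orthants of a space of logarithmic dimension.

\section{Proof, part 1: expansion of the flux}\label{sec:flux}

In this section and the next we assume $(A_K)$ and $h\le K^{-C_0}$, where $C_0$ is a large enough absolute constant. We consider $\nu\propto e^{-v}\pi$, where $v$ is $C^7$ and is bounded by $K$ together with its partial derivatives up to order $7$. A point is \emph{regular} if the partial derivatives of $v$ of orders $1$ to $5$ are bounded by $Kh$ at that point.

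Put $\jb x=1+|\nabla U(x)|$. We write $O_*(r)$ for a function whose norm at $x$ is at most
\[
r\,K^C\jb x^C\exp\bigl(hK^C\jb x^2\bigr).
\]
The constants in this notation will not depend on $C_0$.

\begin{lem}\label{lem:tail}
For all $R>0$ we have $\nu(|\nabla(U+v)|\ge R)\le2Ke^{-R^2/(4K^3)}$. Consequently a function that is $O_*(1)$ has norm at most $K^C$ in $L^4(\nu)$.
\end{lem}

\begin{proof}
The Hessian of $U+v$ has operator norm at most $2K^2$. Hence for $z\in\R^d$,
\[
\nu(x-z)\ge\nu(x)\exp\bigl(z\cdot\nabla(U+v)(x)-K^2|z|^2\bigr).
\]
Integrating in $x$ gives $\int e^{z\cdot\nabla(U+v)}d\nu\le e^{K^2|z|^2}$. The Chernoff bound and a union bound over the coordinates give the first claim. The second follows, since $\jb x\le1+K^2+|\nabla(U+v)(x)|$ and $h\le K^{-C_0}$.
\end{proof}

\begin{lem}\label{lem:flux}
There is a flux $F$ for $\nu$ such that $F=O_*(1)$ on $\R^d$. Also $\nu P/\nu=O_*(1)$ on $\R^d$. At every regular point we have $\nu P/\nu=1+O_*(h^2)$ and, with $w=v/h$,
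\begin{equation}\label{expansion}
F=h\nabla(V-w)+\frac h{2b}\,S+h^2Q[U,w]+O_*\Bigl(\frac{h^2}b+h^3\Bigr).
\end{equation}
\end{lem}

\begin{proof}
\emph{Definition of $F$.} Let $g$ be a mini-batch gradient, $X\sim\nu$, and $X_s=X-sg(X)+\sqrt{2s}\,\xi$ for $0\le s\le h$. Since $\|Dg\|\le K^2$, the map $x\mapsto y=x-sg(x)$ is a diffeomorphism. It sends $\nu$ to the density
\[
p_s(y)=\frac{\nu(x)}{\det(I-sDg(x))},\qquad x=x(s,y).
\]
Set $j_s(y)=p_s(y)g(x)+\nabla p_s(y)$. The continuity equation reads $(\partial_s+\Delta)p_s=\dv j_s$.

Let $e^{s\Delta}$ denote convolution with $N(0,2sI)$, and let $\E_g$ average over the mini-batch. The density of $X_s$ is $\nu_s=\E_g\,e^{s\Delta}p_s$. It satisfies $\partial_s\nu_s=\dv J_s$, where $J_s=\E_g\,e^{s\Delta}j_s$. Since $\nu_0=\nu$ and $\nu_h=\nu P$, the field
\[
F=\frac1{h\nu}\int_0^hJ_s\,ds
\]
satisfies \eqref{flux} for smooth compactly supported $\psi$. We show next that $F=O_*(1)$. Then $F\in L^1(\nu)$, and \eqref{flux} extends to $C^1_b$ by approximation.

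\medskip\noindent\emph{Bounds on the derivatives.} We have $\partial_yx=(I-sDg(x))^{-1}$ and $\partial_sx=(I-sDg(x))^{-1}g(x)$. Consider a derivative $\partial_s^r\partial_y^\alpha$ of $p_s$ or $j_s$ with $2r+|\alpha|\le6$. By the chain rule it equals $p_s(y)$ times a polynomial in $s$ and in the following quantities, evaluated at $x$:
\begin{itemize}
\item the entries of $(I-sDg)^{-1}$;
\item the derivatives of $g$ of orders $0$ to $8$;
\item the derivatives of $U+v$ of orders $1$ to $7$.
\end{itemize}
This polynomial has bounded degree, and its coefficients sum to at most $K^C$ in absolute value because $d\le K$. By $(A_K)$ it is at most $K^C\jb x^C$.

Next, $|y-x|\le hK\jb x$, which gives $\jb x\le2\jb y$. The determinant is at least $1/2$. Moreover, for all $y$ and $z$,
\begin{equation}\label{shift}
\nu(y+z)\le\nu(y)\exp\bigl(K^C(\jb y|z|+|z|^2)\bigr),\qquad\jb{y+z}\le\jb y+K^2|z| .
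\end{equation}
Taking $z=x-y$ shows that all the derivatives above are $\nu\,O_*(1)$, uniformly in $s$ and $g$.

A bound of this form is preserved by $e^{s\Delta}$. To see this, use \eqref{shift} with $z=\sqrt{2s}\,\xi$ and Young's inequality. The resulting exponent is at most $hK^C\jb y^2+|\xi|^2/(4d)$, and $\E[(1+|\xi|)^Ce^{|\xi|^2/(4d)}]\le K^C$. We may therefore differentiate under the integral, and for $r\le3$,
\begin{equation}\label{derivs}
\partial_s^rJ_s=\E_g\,e^{s\Delta}(\partial_s+\Delta)^rj_s=\nu\,O_*(1),\qquad\partial_s^r\nu_s=\nu\,O_*(1).
\end{equation}
The case $r=0$ gives the two global claims. Since $J_0=\nu\nabla U+\nabla\nu=-\nu\nabla v$, Taylor's formula gives $\nu_h=\nu-h\dv(\nu\nabla v)+\nu\,O_*(h^2)$. This proves the claim on $\nu P/\nu$ at regular points.

\medskip\noindent\emph{Taylor coefficients.} For a test vector field $\Psi$ we have $\int\Psi\cdot J_s=\E[g(X)\cdot\Psi(X_s)-\dv\Psi(X_s)]$. Conditionally on $X$ and on $g(X)=z$, each derivative in $s$ applies the operator $(\nabla-z)\cdot\nabla$. Therefore
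\[
\int\Psi\cdot\partial_s^rJ_s\big|_{s=0}=\E_g\int\Bigl[\bigl((\nabla-z)\cdot\nabla\bigr)^r(z-\nabla)\cdot\Psi\Bigr](x)\Big|_{z=g(x)}\,\nu(x)\,dx .
\]
Integration by parts gives $\partial_s^rJ_s|_{s=0}=\E_g\dv^r\cM_{r+1}[\nu]$, where
\[
\cM_r[\nu]_{i_1\dots i_r}=\sum_{B\subset\{1,\dots,r\}}\Bigl(\prod_{m\in B}\partial_{i_m}\Bigr)\Bigl(\nu\prod_{m\notin B}g_{i_m}\Bigr).
\]
Together with \eqref{derivs}, this yields
\begin{equation}\label{taylor}
F=-\nabla v+\frac h{2\nu}\dv\E_g\cM_2[\nu]+\frac{h^2}{6\nu}\dv^2\E_g\cM_3[\nu]+O_*(h^3).
\end{equation}

Write $\cM^0_r$ for $\cM_r$ when $g=\nabla U$. We have the recursion $\cM_{r+1}[\nu]_{\dots,l}=\partial_l\cM_r[\nu]+\cM_r[g_l\nu]$ and the identity $\nabla\pi=-\pi\nabla U$. They give, in turn,
\[
\cM^0_1[\pi\varphi]=\pi\nabla\varphi,\qquad\cM_2^0[\pi\varphi]=\pi(\nabla^2\varphi+\varphi\nabla^2U),\qquad\cM_3^0[\pi\varphi]=2\pi\varphi\nabla^3U+\cdots,
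\]
where each omitted term contains a derivative of $\varphi$ of order $1$ to $3$. The field $g$ has mean $\nabla U$ and covariance $\Sigma/b$. Its third central moment is $b^{-2}$ times that of $\nabla U_I$. Taking $\varphi\propto e^{-v}$, we get
\[
\E_g\cM_2[\nu]=\nu\bigl(\nabla^2U+\Sigma/b-\nabla^2v+\nabla v\otimes\nabla v\bigr).
\]
At a regular point we also get
\[
\nu^{-1}\dv^2\E_g\cM_3[\nu]=2\pi^{-1}\dv^2(\pi\nabla^3U)+O_*(1/b+h).
\]
For a symmetric matrix field $M$ we have $\nu^{-1}\dv(\nu M)=\dv M-M\nabla U-M\nabla v$. In addition $\dv\nabla^2U-\nabla^2U\,\nabla U=2\nabla V$. At a regular point it follows that
\[
\nu^{-1}\dv\E_g\cM_2[\nu]=2\nabla V+S/b+h\bigl(\nabla^2w\,\nabla U-\nabla\Delta w-\nabla^2U\,\nabla w\bigr)+O_*(h/b+h^2).
\]
Substituting the last two expansions in \eqref{taylor} gives \eqref{expansion}.
\end{proof}

\section{Proof, part 2: comparison with an almost invariant measure}\label{sec:gronwall}

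The next result is a discrete-time $L^2$ Gr\"onwall argument of the kind used in \cite{HS}, and in \cite{BG} for a perturbed chain. We keep the perturbation in the divergence form \eqref{flux}. It then only has to be small compared with the square root of the gap.

\begin{prop}\label{prop:gronwall}
Suppose $\gap(\nu)\ge\kappa$ with $\kappa\in(0,1]$. Let $\cG$ be a Borel set of regular points on which $|F|\le a$, and let $D=\|d\mu/d\nu\|_{L^2(\nu)}$. Then for all $T\ge1$,
\[
\TV(\mu P^T,\nu)\le\frac{Ca}{\sqrt\kappa}+CDe^{-\kappa hT/8}+K^C\Bigl(h^2+\frac{D+T}\kappa\,\nu(\cG^c)^{1/4}\Bigr).
\]
\end{prop}

\begin{proof}
Let $a'=\|F\mathbf 1_{\cG^c}\|_{L^2(\nu)}$. By Lemmas \ref{lem:tail} and \ref{lem:flux} and H\"older's inequality,
\begin{equation}\label{onestep}
a'\le K^C\nu(\cG^c)^{1/4},\qquad\TV(\nu P,\nu)\le K^C\bigl(h^2+\nu(\cG^c)^{1/4}\bigr).
\end{equation}
We may assume $a\le\sqrt\kappa/8$ and $a'\le1$, since the bound is trivial otherwise. Fix a measurable $\varphi_0:\R^d\to[0,1]$ and put $\varphi_t=P^t\varphi_0$.

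\medskip\noindent\emph{One step controls the gradient.} Let $\varphi$ be bounded, let $z$ be a unit vector, and let $X_1=x-hg(x)+\sqrt{2h}\,\xi$. Differentiating the Gaussian kernel and using $\E[\xi\mid g]=0$, we find
\[
z\cdot\nabla P\varphi(x)=\frac1{\sqrt{2h}}\,\E\Bigl[\bigl(\varphi(X_1)-P\varphi(x)\bigr)\ \xi\cdot(I-hDg(x))z\Bigr].
\]
Since $\|I-hDg\|\le\sqrt2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{reverse}
h|\nabla P\varphi|^2\le P(\varphi^2)-(P\varphi)^2 .
\end{equation}
In particular $\varphi_t\in C^1_b$ for $t\ge1$. Set
\[
u_t=\Var_\nu(\varphi_t),\qquad\cE_t=\int|\nabla\varphi_t|^2d\nu,\qquad z_t=u_t+h\cE_t .
\]
By \eqref{reverse} we have $z_1\le1$.

\medskip\noindent\emph{Gr\"onwall inequality.} Let $t\ge1$ and $\psi=(\varphi_t-\nu\varphi_t)^2$. By \eqref{reverse} and then \eqref{flux},
\[
z_{t+1}\le\int P\psi\,d\nu=u_t-h\int F\cdot\nabla\psi\,d\nu\le u_t+2h\bigl(a\sqrt{u_t}+a'\bigr)\sqrt{\cE_t}.
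\]
On $\cG^c$ we used $|\varphi_t-\nu\varphi_t|\le1$. Since $u_t\le\cE_t/\kappa$, we have $2a\sqrt{u_t\cE_t}\le\cE_t/4$ and $z_t\le2\cE_t/\kappa$. Also $2a'\sqrt{\cE_t}\le\cE_t/4+4a'^2$. Hence
\begin{equation}\label{gronwall}
z_{t+1}\le z_t-\tfrac h2\cE_t+4ha'^2\le\bigl(1-\tfrac{\kappa h}4\bigr)z_t+4ha'^2,
\end{equation}
and so $z_t\le e^{-\kappa h(t-1)/4}+16a'^2/\kappa$. It follows that
\begin{equation}\label{forget}
|\mu\varphi_T-\nu\varphi_T|\le D\sqrt{u_T}\le CD\bigl(e^{-\kappa hT/8}+a'/\sqrt\kappa\bigr).
\end{equation}

\medskip\noindent\emph{Drift of the mean.} By \eqref{flux}, $|\nu\varphi_{t+1}-\nu\varphi_t|\le h(a+a')\sqrt{\cE_t}$ for $t\ge1$. Split the times $t\ge1$ into consecutive blocks of length $N=\lceil4/(\kappa h)\rceil$, numbered from $0$. Note that $Nh\le5/\kappa$. Summing the first inequality of \eqref{gronwall} over block $m$ gives
\[
\sum h\cE_t\le2z_{1+mN}+8Nha'^2\le2e^{-m}+72a'^2/\kappa .
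\]
By the Cauchy--Schwarz inequality, the sum of $h\sqrt{\cE_t}$ over this block is at most $C(e^{-m/2}/\sqrt\kappa+a'/\kappa)$. At most $T$ blocks are involved, so
\begin{equation}\label{drift}
|\nu\varphi_T-\nu\varphi_1|\le C(a+a')\Bigl(\frac1{\sqrt\kappa}+\frac{Ta'}\kappa\Bigr)\le\frac{Ca}{\sqrt\kappa}+\frac{CTa'}\kappa .
\end{equation}
Finally $|\nu\varphi_1-\nu\varphi_0|\le\TV(\nu P,\nu)$. We add this to \eqref{forget} and \eqref{drift}, use \eqref{onestep}, and take the supremum over $\varphi_0$.
\end{proof}

\section{Proof, part 3: rate of convergence and computational cost}\label{sec:upper}

\subsection{Proof of Theorem \ref{thm:upper}}

We may assume that $h$ is below any fixed negative power of $\ell$, since otherwise the bound exceeds $1$ for large $C$. Let $R=4\ell^2$ and
\[
v=h\,\chi\bigl(|\nabla U|^2/R^2\bigr)\,V,\qquad\nu\propto e^{-v}\pi,\qquad\cG=\{|\nabla U|<R\}.
\]
By $(A_K)$, the function $v$ and its derivatives up to order $7$ are bounded by $h\ell^C\le1$. Sections \ref{sec:flux} and \ref{sec:gronwall} thus apply with $\ell^C$ in place of $K$, and every point is regular.

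From the bound on $v$ and (G1) we get
\[
\TV(\nu,\pi)\le h\ell^C,\qquad\gap(\nu)\ge e^{-2}\lambda,\qquad D\le e^{K+1}.
\]
Lemma \ref{lem:tail}, applied to $\pi$ with the original $K$, gives $\nu(\cG^c)\le e^2\pi(\cG^c)\le CKe^{-4\ell}$. On the open set $\cG$ we have $w=V$ and $\jb x\le1+R$. So \eqref{expansion} gives $|F|\le\ell^C(h/b+h^2)$ there.

We apply Proposition \ref{prop:gronwall} with $\kappa=e^{-2}\lambda$. Since $(D+T)/\kappa\le Ce^KT/\lambda=Che^\ell$, its last term is at most $h\ell^C$. The triangle inequality completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

Write $\ell_0=K+\log\frac1{\lambda\eps}$ and $\Lambda=\ell_0^{C'}$. Since $h_\star\ge\eps\sqrt\lambda$, the number $\ell$ of Theorem \ref{thm:upper} is at most $CC'\ell_0$. The first term of the bound is then at most $3\ell^C\eps/\Lambda$. As $\lambda hT\ge\Lambda$, the second is at most $Ce^{K-c\Lambda}$. Both are at most $\eps/2$ when $C'$ is large enough. \qed

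\section{Proof, last part: the lower bound}\label{sec:lower}

In this section $\ell=\log\frac1{\lambda\eps}$. We use three scales,
\[
\delta=\frac1{4\ell},\qquad\rho=\ell^{-C_1},\qquad h_0=\rho^{C_2}.
\]
The absolute constants $C_1\ge2$ and $C_2$ are chosen large, in this order, and $c_0$ is then chosen small. In particular $\ell$ is as large as we need, and $\rho\le\delta/4$.

\subsection{A ratchet in dimension one}

It is classical in physics that position-dependent noise in a periodic potential can create a current \cite{But,Lan}. We need this effect for the mini-batch noise, and its analogue for the discretization error.

For a function $u$ of one variable with $g=u'$, we have $V=g'/2-g^2/4$, and \eqref{defQ} becomes
\begin{equation}\label{Q1d}
Q[u]=\tfrac12\bigl(gV''-V'''-g'V'\bigr)+\tfrac13\bigl(g''''-2gg'''+g^2g''-g'g''\bigr).
\end{equation}
Give $g^{(r)}$ the weight $r+1$. Then every monomial of \eqref{Q1d} has weight $5$.

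Suppose that $g$ has compact support. The first bracket integrates to $-2\int g'V'=\int gg'^2$. The second integrates to $\int g^2g''=-2\int gg'^2$. Hence
\begin{equation}\label{intQ}
\int Q[u]=-\frac16\int u'\,(u'')^2 .
\end{equation}

Fix a nonzero smooth function $\alpha\ge0$ with compact support in $(0,1)$, and let $I_0=\int\alpha\,\alpha'^2>0$. Define two smooth functions $G$ and $\Gamma$, supported in $[-1,1]$, by
\[
G'(t)=\alpha(-t)-2\alpha(2t),\qquad\Gamma(t)=\alpha(2t).
\]
This is possible because $\int G'=0$. Let $S_0=(\Gamma'^2)'-\Gamma'^2G'$. Then $\int S_0=4I_0$. Also $\int G'G''^2=I_0-16I_0$, so $\int Q[G]=5I_0/2$ by \eqref{intQ}. Given $h$ and $b$, put
\begin{equation}\label{theta}
\Phi(t)=\int_{-\infty}^t\Bigl(\frac h{2b\rho^2}S_0+\frac{h^2}{\rho^4}Q[G]\Bigr),\qquad
\theta=2I_0\,\frac h{b\rho^2}+\frac{5I_0}2\,\frac{h^2}{\rho^4}.
\end{equation}
Then $\Phi=0$ on $(-\infty,-1]$ and $\Phi=\theta$ on $[1,\infty)$. Both terms of $\theta$ are nonnegative, so $\Phi$ and its derivatives up to order $9$ are bounded by $C\theta$.

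\subsection{A labyrinth}

Let $k\ge2$ and $L=2^k$, with $L^2\le e^\ell$. In particular $k\le\ell$. Let $\sigma^0,\dots,\sigma^{L-1}$ be a Gray code, that is, an enumeration of $\{\pm1\}^k$ in which $\sigma^{i-1}$ and $\sigma^i$ differ in a single coordinate $j_i$. We view the orthants of $\R^k$ as rooms separated by walls, with a door between consecutive rooms.

For $1\le i<L$ let $\tau^i=(\sigma^{i-1}+\sigma^i)/2$. Let $y_i=\sigma^i_{j_i}x_{j_i}$ be the coordinate that increases through door $i$. Define
\[
E_i(r)=\{x:\tau^i_lx_l>r\text{ for all }l\ne j_i\}\quad(1\le i<L),\qquad
B_i=\{x:\sigma^i_lx_l>2\delta\text{ for all }l\}\quad(0\le i<L).
\]
The set $E_i(2\delta)$ is convex and contains $B_{i-1}$ and $B_i$.

\paragraph{Walls.} Let $\omega_0(t)=\chi(t/\delta)$ and $\omega_{\pm1}(t)=(1-\chi(t/\delta))\mathbf 1_{\pm t>0}$. The products $\omega_\tau(x)=\prod_l\omega_{\tau_l}(x_l)$, for $\tau\in\{-1,0,1\}^k$, form a smooth partition of unity. Set
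\[
W=\ell^2\Bigl(1-\sum_{i=0}^{L-1}\omega_{\sigma^i}-\sum_{i=1}^{L-1}\omega_{\tau^i}\Bigr)\in[0,\ell^2].
\]
It has the following properties.
\begin{itemize}
\item[(W1)] Its derivatives up to order $9$ are bounded by $\ell^C$. Indeed, for a multi-index $m$ with $|m|\le9$, we have $\sum_\tau|\partial^m\omega_\tau|=\prod_l\sum_{s=-1}^1|\omega_s^{(m_l)}(x_l)|\le(C/\delta)^{|m|}$.
\item[(W2)] Within each orthant, $W$ is non-increasing in each $|x_l|$. Indeed, increasing $|x_l|$ moves weight from indices with $\tau_l=0$ to the same indices with this zero replaced by a sign. This operation turns any $\tau^i$ into $\sigma^{i-1}$ or $\sigma^i$.
\item[(W3)] $W=0$ on $E_i(2\delta)$, since $\omega_{\sigma^{i-1}}+\omega_{\tau^i}+\omega_{\sigma^i}=1$ there.
\item[(W4)] $\{W<\ell^2\}\subset\bigcup_iE_i(\delta)$, and $W$ does not depend on $x_l$ in the slab $\{|x_l|<\delta\}$. Both facts hold because $\omega_{\pm1}=0$ on $[-\delta,\delta]$.
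\end{itemize}

\paragraph{Doors.} For a smooth function $f$ supported in $[-1,1]$, we place a copy of $f$ in every door:
\[
[f](x)=\sum_{i=1}^{L-1}f(y_i/\rho)\prod_{l\ne j_i}\omega_{\tau^i_l}(2x_l).
\]
The terms have disjoint supports because $\rho<\delta/2$. On $E_i(\delta)$ we have $[f]=f(y_i/\rho)$. The labyrinth of order $k$ is the pair of potentials
\[
U_\pm(x)=\tfrac12|x|^2+W(x)+[G](x)\pm[\Gamma](x).
\]
It does not depend on $h$ or $b$, and it satisfies $(A_K)$ with $K=\rho^{-C}$.

Let $\pi_k$ be its Gibbs measure and $\gamma$ the standard Gaussian measure on $\R^k$. Since $k\delta\le1/4$, we have $\gamma(\bigcup_iB_i)\ge1/2$. On this union $W$ vanishes, and $|[G]|\le C$ everywhere. Thus
\begin{equation}\label{density}
c\,e^{-W}\gamma\le\pi_k\le C\,e^{-W}\gamma .
\end{equation}

\begin{lem}\label{lem:gap}
We have $\gap(\pi_k)\ge c/L^2$.
\end{lem}
The proof is in Appendix \ref{app:gap}.

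\subsection{The bias in the labyrinth}

\begin{prop}\label{prop:bias}
Let $P$ be the kernel \eqref{algo} of the labyrinth of order $k$. If $h\le h_0$, $\theta L\le1$ and $1\le T\le e^{2\ell}$, then
\[
\TV(\pi_kP^T,\pi_k)\ge c\,\theta L-h/h_0-Ce^{-chT/L^2}-e^{-\ell}.
\]
\end{prop}

\begin{proof}
\emph{A tilted measure.} Let $\zeta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$, with $\zeta(t)+\zeta(-t)=1$. Define
\[
\Theta(x)=\sum_{i=0}^{L-1}i\theta\prod_{l=1}^k\zeta(\sigma^i_lx_l/\rho)+[\Phi-\theta\zeta](x).
\]
The products form a partition of unity, and $i\theta\le1$. So $|\Theta|\le C$. As in (W1), the derivatives of $\Theta$ up to order $7$ are bounded by $\rho^{-C}$. On $E_i(\delta)$ the first sum equals $(i-1)\theta+\theta\zeta(y_i/\rho)$, so
\begin{equation}\label{Theta}
\Theta=(i-1)\theta+\Phi(y_i/\rho)\quad\text{on }E_i(\delta),\qquad\Theta=i\theta\quad\text{on }B_i .
\end{equation}
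With $U=(U_++U_-)/2$, set
\[
v=h\,\chi(|x|^2/\ell^2)\,V+\Theta,\qquad\nu\propto e^{-v}\pi_k,\qquad\cG=\{W<\ell^2,\ |x|<\ell\}.
\]
The first term of $v$ and its derivatives up to order $7$ are bounded by $h\rho^{-C}\le1$. Sections \ref{sec:flux} and \ref{sec:gronwall} apply with $K=\rho^{-C}$, provided $C_2$ is large. By (W4), \eqref{Theta} and $\theta\le Ch\rho^{-4}$, every point of the open set $\cG$ is regular.

Since $|v|\le C$, we have $\|d\pi_k/d\nu\|_{L^2(\nu)}\le C$. Lemma \ref{lem:gap} and (G1) give $\gap(\nu)\ge c/L^2$. By \eqref{density},
\[
\nu(\cG^c)\le C\bigl(e^{-\ell^2}+2^{k/2}e^{-\ell^2/4}\bigr)\le e^{-\ell^2/5}.
\]

\medskip\noindent\emph{Its flux is much smaller than $\theta$.} On $\cG$ we have $w=V+\Theta/h$. There, the derivatives of $\Theta/h$ of orders $1$ to $5$ are at most $(1/b+h)\rho^{-C}$, and $\jb x\le\rho^{-C}$. Since $Q[U,w]$ is affine in $w$, \eqref{expansion} gives
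\begin{equation}\label{labflux}
\Bigl|F-\Bigl(-\nabla\Theta+\frac h{2b}S+h^2Q[U]\Bigr)\Bigr|\le\rho^{-C}h\Bigl(\frac hb+h^2\Bigr)\le\rho\theta\qquad\text{on }\cG,
\end{equation}
where the last step holds for large $C_2$.

By (W1), the derivatives of $|x|^2/2+W$ of orders $1$ to $5$ are at most $\ell^C$ on $\{|x|<\ell\}$, with $C$ independent of $\rho$. We choose $C_1$ so that $|Q[\,\cdot\,]|\le\ell^{C_1}=1/\rho$ for any function of at most $\ell$ variables whose derivatives obey this bound. Now take a point of $\cG$, and $i$ such that it lies in $E_i(\delta)$. There are two cases.

If $|y_i|>\rho$, then near this point $\Theta$ is constant and $U_+=U_-=|x|^2/2+W$. So $S=0$ and $|F|\le h^2/\rho+\rho\theta\le C\rho\theta$.

If $|y_i|\le\rho$, write $y=y_i$ and let $x'$ be the other coordinates. The definitions of $S$ and $Q$ commute with a change of sign of a coordinate, so we may work in the coordinates $(y,x')$. By (W4), near this point
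\[
U_\pm=u(y)\pm\Gamma(y/\rho)+\widetilde U(x'),\qquad u(y)=\tfrac12y^2+G(y/\rho),\qquad\widetilde U=\tfrac12|x'|^2+W .
\]
The function $V$ is then a function of $y$ plus a function of $x'$, and the tensors in \eqref{defQ} are block diagonal. Hence $Q[U]=(Q[u],Q[\widetilde U])$. The only nonzero entry of $\Sigma$ is $\Sigma_{yy}=\rho^{-2}\Gamma'(y/\rho)^2$. The $x'$-component of the main term in \eqref{labflux} is therefore $h^2Q[\widetilde U]$, of norm at most $h^2/\rho$.

For the $y$-component, note that $u^{(r)}=\rho^{-r}\bigl(G^{(r)}(y/\rho)+O(\rho^2)\bigr)$ for $1\le r\le5$, because $|y|\le\rho$. Since \eqref{Q1d} has weight $5$,
\[
Q[u]=\rho^{-5}Q[G](y/\rho)+O(\rho^{-3}),\qquad\text{and likewise}\qquad S_y=\rho^{-3}S_0(y/\rho)+O(\rho^{-1}).
\]
By \eqref{theta}, the two leading terms cancel exactly against $\partial_y\Theta=\rho^{-1}\Phi'(y/\rho)$. What remains is $O(h/(b\rho)+h^2/\rho^3)=O(\rho\theta)$.

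We have shown that $|F|\le C\rho\theta$ on $\cG$. Proposition \ref{prop:gronwall} with $\kappa=c/L^2$ gives
\begin{equation}\label{closetonu}
\TV(\pi_kP^T,\nu)\le C\rho\,\theta L+Ce^{-chT/L^2}+\rho^{-C}\bigl(h^2+e^{3\ell-\ell^2/20}\bigr).
\end{equation}

\medskip\noindent\emph{The tilted measure is far from $\pi_k$.} Let $\nu'\propto e^{-\Theta}\pi_k$, so that $\TV(\nu,\nu')\le h\rho^{-C}$. Let $B_-$ be the union of the $B_i$ with $i<L/4$, and $B_+$ the union of those with $i\ge3L/4$. On every $B_i$ we have $U=|x|^2/2$. By symmetry and \eqref{density}, $\pi_k(B_-)=\pi_k(B_+)=:p\ge c$. By \eqref{Theta}, $\nu'(B_+)\le e^{-\theta L/2}\nu'(B_-)$.

With $t=\TV(\nu',\pi_k)$, this gives $p-t\le e^{-\theta L/2}(p+t)$. Hence $2t\ge p(1-e^{-\theta L/2})\ge c\,\theta L$. We combine this with \eqref{closetonu}. For large $\ell$, the term $C\rho\theta L$ is absorbed by $c\theta L$, and $\rho^{-C}e^{3\ell-\ell^2/20}\le e^{-\ell}$. For large $C_2$, we have $\rho^{-C}(h+h^2)\le h/h_0$.
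\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We need one more ingredient, which forces the chain to run for a time of about $1/\lambda$. It is proved in Appendix \ref{app:well}.

\begin{lem}\label{lem:well}
There is an even smooth function $u$ on $\R$ with the following properties. The function $u(y)-y^2/2$ and its derivatives up to order $9$ are bounded by $\ell^C$, and the measure proportional to $e^{-u}$ has gap at least $\lambda$. Let $(Y_t)$ be ULA for $u$ with $h\le\ell^{-2}$, started from this measure conditioned on $\{y>0\}$. If $\mathbb P(Y_T<0)\ge1/4$, then $hT\ge c/(\lambda\log^2(1/\lambda))$.
\end{lem}

The instance is a sum of potentials acting on disjoint blocks of coordinates:
\begin{enumerate}
\item a stiff coordinate, with $U_+=U_-=y^2/(2h_0)$;
\item a slow coordinate, with $U_+=U_-=u$ from Lemma \ref{lem:well};
\item a labyrinth of order $k$, for every $k\ge2$ such that $4^k\le1/(\lambda\ell^4)$.
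\end{enumerate}
It satisfies $(A_K)$ with $K=\ell^C$ and has the form stated in the theorem. Its gap is at least $\lambda$, by (G2) and Lemmas \ref{lem:gap} and \ref{lem:well}. Let $\mu$ be $\pi$ conditioned on the slow coordinate being positive, so that $\mu\le2\pi$. Each block follows the recursion \eqref{algo} for its own potentials. Every block but the slow one starts from its Gibbs measure.

Suppose that $\TV(\mu P^T,\pi)\le\eps$. The same bound then holds in each block, and $T\ge1$ because $\TV(\mu,\pi)=1/2$. We may assume $T\le e^{2\ell}$, since $T_\star\le e^{2\ell}$.

\paragraph{The step is below $h_0$.} Let $\eta=h/h_0$. At time $t$ the stiff coordinate is a centred Gaussian with variance $h_0(1+s_t)$, where
\[
s_0=0,\qquad s_{t+1}=(1-\eta)^2s_t+\eta^2 .
\]
Its distance to its target is at least $c\min(s_T,1)$, so $s_T\le C\eps<1$. As $s_T\ge\eta^2$, we get $h<h_0$.

\paragraph{The run is long.} Lemma \ref{lem:well} now applies. For small $c_0$ it gives $hT\ge1$ and
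\begin{equation}\label{long}
hT\ge\frac c{\lambda\ell^2}.
\end{equation}

\paragraph{The step is below $\eps$.} Since $\eta<1$ and $\eta T\ge1$, we have $s_T=\frac\eta{2-\eta}\bigl(1-(1-\eta)^{2T}\bigr)\ge\eta/4$. Thus
\begin{equation}\label{small1}
h\le h/h_0\le C\eps .
\end{equation}

\paragraph{The ratchets are weak.} We claim that
\begin{equation}\label{small2}
h/b+h^2\le C\ell^2\eps\sqrt\lambda .
\end{equation}
If there is no labyrinth block, then $\ell^2\sqrt\lambda>1/4$ and the claim follows from \eqref{small1}.

Otherwise let $k_{\max}$ be the largest order present. We have $\theta\le Ch_0\rho^{-4}\le1/4$. So there is a largest $k\in\{2,\dots,k_{\max}\}$ such that $L=2^k$ satisfies $\theta L\le1$. By \eqref{long}, $hT/L^2\ge c\ell^2$. The last two terms in Proposition \ref{prop:bias} are therefore at most $e^{-\ell}\le\eps$ each. With \eqref{small1}, the proposition gives $\theta L\le C\eps\le1/2$.

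By maximality of $k$, this forces $k=k_{\max}$. Hence $L\ge1/(2\ell^2\sqrt\lambda)$. Since $\theta\ge c(h/b+h^2)$, the claim follows.

\medskip
Inequalities \eqref{small1} and \eqref{small2} give $h\le C\ell^2h_\star$. By \eqref{long}, $T\ge c/(\lambda\ell^2h)\ge c\,\ell^{-4}T_\star$. \qed

\appendix

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}

Let $\varphi\in C^1_b$ and $\cE=\int|\nabla\varphi|^2e^{-W}d\gamma$. By \eqref{density}, it suffices to find a number $m_1$ with $\int(\varphi-m_1)^2e^{-W}d\gamma\le CL^2\cE$.

\paragraph{Inside the rooms.} Let $m_i$ be the $\gamma$-average of $\varphi$ over $E_i(2\delta)$, and let $\cE_i=\int_{E_i(2\delta)}|\nabla\varphi|^2d\gamma$. A point lies in at most two of these sets, so $\sum_i\cE_i\le2\cE$ by (W3). By (G3),
\[
\int_{E_i(2\delta)}(\varphi-m_i)^2d\gamma\le\cE_i .
\]
The sets $B_i$ all have the same measure $q=\gamma(B_i)$. For $1\le i\le L-2$, the set $B_i$ lies in both $E_i(2\delta)$ and $E_{i+1}(2\delta)$, so $q(m_i-m_{i+1})^2\le2(\cE_i+\cE_{i+1})$. The Cauchy--Schwarz inequality then gives $q(m_i-m_1)^2\le8L\cE$ for all $i$. Summing over the $L$ rooms, with $B=\bigcup_iB_i$, we obtain
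\begin{equation}\label{rooms}
\int_B(\varphi-m_1)^2d\gamma\le CL^2\cE .
\end{equation}

\paragraph{Near the walls.} For $s\in[0,1]$ and $x$ with no zero coordinate, define $\Pi_sx$ by
\[
(\Pi_sx)_l=x_l+2\delta s\operatorname{sign}(x_l)\,(1-|x_l|)_+ .
\]
This map is injective, preserves each orthant, and has Jacobian at least $(1-2\delta)^k\ge1/2$. We have $|\Pi_sx|^2\le|x|^2+4\delta k$, so $\gamma(x)\le2\gamma(\Pi_sx)$. By (W2), $W(\Pi_sx)\le W(x)$. A change of variables gives, for every $f\ge0$,
\begin{equation}\label{change}
\int(f\circ\Pi_s)\,e^{-W}d\gamma\le4\int f\,e^{-W}d\gamma .
\end{equation}
Since $|\partial_s\Pi_s|\le1$, we have $(\varphi-\varphi\circ\Pi_1)^2\le\int_0^1|\nabla\varphi|^2\circ\Pi_s\,ds$. Hence $\int(\varphi-\varphi\circ\Pi_1)^2e^{-W}d\gamma\le4\cE$.

The map $\Pi_1$ takes its values in $B$. We apply \eqref{change} to $f=(\varphi-m_1)^2\mathbf 1_B$ and use \eqref{rooms}. This gives $\int(\varphi\circ\Pi_1-m_1)^2e^{-W}d\gamma\le CL^2\cE$. The two bounds together prove the lemma. \qed

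\section{Proof of Lemma \ref{lem:well}}\label{app:well}

Let $H=\log(1/\lambda)-1$, which is large and at most $\ell$. Put
\[
u_0(y)=H(1-|y|)\quad\text{for }|y|\le1,\qquad u_0(y)=\tfrac12(y^2-1)\quad\text{for }|y|\ge1 .
\]
Let $u$ be the convolution of $u_0$ with a fixed smooth even density, rescaled to have support in $[-1/H,1/H]$. The bounds on the derivatives are clear, and $|u-u_0|\le1$. The oscillation of $u(y)-y^2/2$ is at most $H+1/2$. By (G1) and (G3), the gap is at least $\lambda$.

Let $\psi(y)=e^{-Hy}$. For the kernel $P$ of ULA,
\[
P\psi(y)=\psi(y)\exp\bigl(hH(u'(y)+H)\bigr).
\]
On $[1/H,1-1/H]$ we have $u'=-H$, so $P\psi=\psi$. For $y\ge1-1/H$ we have $u'(y)\le y+1$. Using $e^r-1\le re^r$ and $hH^2\le1$, we get for these $y$
\[
P\psi(y)-\psi(y)\le hH(y+1+H)\,e^{-H(1-h)y+hH(1+H)}\le ChH^2e^{-H}.
\]
The bound $|u-u_0|\le1$ also gives $\E\psi(Y_0)\le Ce^{-H}$.

Let $\tau$ be the first time $t\ge0$ at which $Y_t<1/H$. Then $\psi(Y_\tau)\ge e^{-1}$, and optional stopping gives
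\[
\mathbb P(Y_T<0)\le\mathbb P(\tau\le T)\le e\,\E\psi(Y_{\tau\wedge T})\le Ce^{-H}(1+hTH^2).
\]
If the left side is at least $1/4$ and $H$ is large, then $hT\ge ce^H/H^2$. \qed

\end{document}
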